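\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{Adaptive Independent Metropolis-Hastings: An Exact Integral Test for the
Strong Law, and Convergence in Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independent Metropolis-Hastings sampler with a fixed proposal that covers the target
consistently estimates the mean of every integrable function. Strong laws for adaptive
samplers ask for more. Giordani and Kohn require a defensive component of the proposal to
dominate both the target and the fitted density, and the function to be square integrable
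under that component. We keep their diminishing adaptation condition, remove all the
domination conditions, and obtain an integral test that is necessary and sufficient for the
strong law to hold for all samplers that adapt at a given rate. The test applies to every
target and every defensive density that covers it. It shows that all integrable functions are
estimated consistently if and only if the importance weight is bounded or the adaptation rate
is $O(1/n)$. For bounded weights we also strengthen convergence in total variation to a uniform
bound on the relative error of the marginal density.
\end{abstract}

\section{Introduction}\label{s:intro}

The output of a Markov chain Monte Carlo (MCMC) run is mostly used to form averages, and many of
the functions averaged, such as moments, losses and likelihood ratios, are unbounded. For an
irreducible Metropolis-Hastings (MH) chain this does not affect consistency, because the strong
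law holds for every function that is integrable under the target $\pi$ \citep{tierney94}. Once
the proposal is tuned on past draws the ergodic theorem no longer applies, and its conclusion can
be false. \cite{yang08} gives examples in which simultaneous uniform ergodicity and diminishing
adaptation hold but even the weak law fails for an unbounded function.

Laws of large numbers for adaptive MCMC are mainly of two kinds. The first treats bounded
functions, as in \cite{roberts07} and the main results of \cite{laitinen24}. The second treats
functions dominated by a power of a drift function common to all the kernels. The drift is
geometric in \cite{atchade05}, \cite{andrieu06} and \cite{fort11}, and polynomial in
\cite{atchade10}. Rates for the marginal distribution are obtained under drift conditions by
\cite{andrieu07} and \cite{brown24}. These results cover general kernels and weaker notions of
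adaptation than ours, but they do not identify the largest class of functions that can be
averaged.

For adaptive independent MH it is usual to assume that the proposal has heavier tails than the
target; see \cite{holden09} and \cite{brofos22}. The work closest to ours is \cite{giordani08},
who extend the finite state space results of \cite{nott05}. Their proposal mixes a fitted density
with a fixed defensive density $g_0$. They assume that a multiple of $g_0$ dominates the target,
the fitted densities and the initial density, and that the $n$th update changes the proposal by
$O(n^{-r})g_0$. Their Theorem~1 gives convergence in total variation, and their Theorem~2 gives
the strong law for functions in $L^2(g_0)$.

We improve both theorems. The main result determines exactly when the strong law is guaranteed,
with no domination condition. One consequence is that $L^2(g_0)$ can be replaced by $L^1(\pi)$ in
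the theorem of Giordani and Kohn, with no rate of adaptation and with only one of their first two
bounds. Another is that at the rate $1/n$, which is that of a running mean, the strong law holds
on all of $L^1(\pi)$ however light the tails of $g_0$ are. For the marginal distribution we
assume only that a multiple of $g_0$ dominates the target, and bound the relative error of the
density uniformly over the state space.

The proofs rest on three observations. First, the ratio of the current proposal to the target
serves as a drift function over a fixed number of steps, although it changes with the proposal.
Second, the probability of entering a point and then staying there for a long time can be bounded
by following the proposal at that point alone. Third, since runs of rejections cannot overlap,
their centered contributions to the average are negatively correlated.

\section{Schedules and feedback}\label{s:informal}

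This section explains informally where the test comes from and is not used in the proofs. Take a
point $z$ in the tails, and write $u$ for the ratio of proposal to target at $z$, $W$ for the
weight $\pi(z)/g_0(z)$, and $H\ge1$ for the size of the function there. The sampler enters $z$ at
a rate of about $u\,\pi(dz)$ and leaves at a rate of about $u$. A run at $z$ that begins near
iteration $n$ moves the average appreciably if it lasts $n/H$ iterations. With a fixed proposal
this is likely only for $n\le H/u$. The expected number of such runs is then about
$H\,\pi(dz)$, which leads to the usual condition that $H$ is integrable.

Adaptation can increase this number in two ways. A \emph{schedule} can keep $u$ near $H/n$, so
that every visit is long enough to matter. The defensive component puts an end to this at
$n\approx HW$, by which time the expected number of visits is about $H\log W\,\pi(dz)$. With
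\emph{feedback}, the proposal at $z$ is lowered after the sampler has arrived. If the proposal
can change by $ag_0$ per iteration then $u$ can fall by $a/W$ per iteration, and the sampler is
caught whenever $u$ is at most about $\sqrt{a/W}$ on arrival. Summing over $n\le HW$ gives
$H\sqrt{Wa}\,\pi(dz)$. Theorem~\ref{t:test} shows that there is no other way to spoil the strong
law, once we allow for the limit on the speed of a schedule.

\section{Theory for the adaptive sampler}\label{s:theory}

This section defines the sampler and states the results. The proofs are in the appendix.

Let $\pi$ and $g_0$ be probability densities with respect to a $\sigma$-finite measure $\mu$ on a
standard Borel space $\calZ$, with $g_0>0$ on $\calZ_+=\{\pi>0\}$. We also write $\pi$ for the
target distribution and $\pi(h)$ for the mean of $h$. Let $\F_n$ be the information available at
iteration $n$. It includes $Z_1,\dots,Z_n$, the outcomes of the earlier accept/reject steps, and
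the proposal density $q_n$, which is jointly measurable in the history and $z$. The initial value
$Z_1\in\calZ_+$ has any distribution. At step $n$, given $\F_n$ and $Z_n=z$, the sampler draws
$z'$ from $q_n$ and accepts it as $Z_{n+1}$ with probability
\[
\min\biggl(1,\frac{\pi(z')q_n(z)}{\pi(z)q_n(z')}\biggr).
\]
After a rejection $Z_{n+1}=z$. Following \cite{giordani08}, we assume throughout that
\begin{align}
q_n(z)&=\omega g_0(z)+(1-\omega)\bar g_n(z),\label{e:proposal}\\
|\bar g_{n+1}(z)-\bar g_n(z)|&\le a_n\,g_0(z)\quad\text{for all }z,\label{e:adapt}
\end{align}
where $0<\omega<1$ is fixed, $\bar g_n$ is a density, and $a_n$ is a finite
$\F_{n+1}$-measurable random variable. A \emph{sampler} means any process of this form. Giordani
and Kohn also assume that $a_n=O(n^{-r})$ almost surely for some $r>0$, and that for a constant
$K$
\begin{equation}\label{e:domin}
\pi\le Kg_0,\qquad \bar g_n\le Kg_0\ \text{ for all }n,\qquad q_I\le Kg_0,
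\end{equation}
where $q_I$ is the initial density. We use no part of \eqref{e:domin} unless we say so.

A \emph{rate} is a nonincreasing function $\rho$ on $[1,\infty)$ such that $\rho(1)=1$,
$\rho(t)\to0$, and $t\rho(t)$ is nondecreasing. Examples are $t^{-r}$ with $0<r\le1$, and
$1/(1+\log t)$. Adaptation faster than $1/n$ is covered by $\rho(t)=1/t$.

\begin{theorem}\label{t:relative}
Suppose that $\pi\le Kg_0$ and that $a_n\le A\rho(n)$ for all $n$, where $A$ is a constant and
$\rho$ is a rate. There are $C<\infty$ and $\theta<1$, depending only on $K,\omega,A$ and $\rho$,
such that for all $h\in L^1(\pi)$ and all $n$,
\begin{equation}\label{e:relative}
\bigl|E[h(Z_n)\mid\F_1]-\pi(h)\bigr|\le C\rho(n)\,\pi(|h|)
+C\theta^n\bigl\{|h(Z_1)|+U_1\pi(|h|)\bigr\},
\end{equation}
where $U_1=\max\{1,q_1(Z_1)/\pi(Z_1)\}$. In particular, if $Z_1$ is independent of $q_1$ and has
density at most $K\pi$, then $Z_n$ has a density $p_n$ with
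\begin{equation}\label{e:ratio}
\sup_{z\in\calZ_+}\bigl|p_n(z)/\pi(z)-1\bigr|\le C\rho(n).
\end{equation}
\end{theorem}

For the strong law, fix a finite function $H\ge1$ with $\pi(H)<\infty$. For a single integrable
function $h$ we can take $H=\max(1,|h|)$. Define on $\calZ_+$
\begin{equation}\label{e:Phi}
W=\max\Bigl(1,\frac{\pi}{g_0}\Bigr),\qquad N=HW,\qquad
\Phi=H\Bigl\{1+\log\min\bigl(W,N\rho(N)\bigr)+\sqrt{W\rho(N)}\Bigr\}.
\end{equation}
The logarithm is nonnegative because $t\rho(t)\ge1$.

\begin{theorem}\label{t:test}
Let $\rho$ be a rate.

\noindent(a) Suppose that $\pi(\Phi)<\infty$. Then for every sampler with $a_n=O(\rho(n))$ almost
surely, and every measurable $h$ with $|h|\le H$,
\begin{equation}\label{e:slln}
\frac1n\sum_{j=1}^nh(Z_j)\to\pi(h)\quad\text{almost surely.}
\end{equation}
(b) Suppose that $\pi(\Phi)=\infty$. Then for every $\varepsilon>0$ there is a sampler with
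$a_n\le\varepsilon\rho(n)$, in which $q_n$ is a function of $Z_1,\dots,Z_{n-1}$, and a function
$0\le h\le H$, such that from every initial distribution
\[
\limsup_{n\to\infty}\frac1n\sum_{j=1}^nh(Z_j)>\pi(h)\quad\text{almost surely.}
\]
\end{theorem}

If $\rho(t)=t^{-r}$ with $0<r<1$ then $W^{1-r}\le\min(W,N\rho(N))\le W$, so the test becomes
\begin{equation}\label{e:power}
\pi\bigl(H\log W+H^{1-r/2}\,W^{(1-r)/2}\bigr)<\infty .
\end{equation}
The next theorem describes the extreme cases.

\begin{theorem}\label{t:cases}
(a) The strong law \eqref{e:slln} holds for all $h\in L^1(\pi)$ and all samplers with
$a_n=O(\rho(n))$ if and only if $W$ is $\pi$-essentially bounded or $\rho(t)=O(1/t)$.

\noindent(b) It holds for all $|h|\le H$ and all samplers with $a_n\to0$ almost surely if and
only if $\pi(H\sqrt W)<\infty$.

\noindent(c) It holds for all $h\in L^1(\pi)$ if $a_n\to0$ almost surely and either of the first
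two bounds in \eqref{e:domin} is satisfied.
\end{theorem}

Since $L^2(g_0)\subset L^1(\pi)$ when $\pi\le Kg_0$, part~(c) contains Theorem~2 of
\cite{giordani08}. Their Theorem~1 follows from \eqref{e:relative} by taking $|h|\le1$ and using
dominated convergence, together with the stopping argument at the start of the appendix. The
bound \eqref{e:ratio} says more, because it controls the relative error of every event, however
rare. If $Z_1$ and $q_1$ are fixed, it holds away from the starting point with a constant that
also depends on $U_1$. Convergence in this norm is studied for non-adaptive MH by
\cite{holden98}.

\section{Discussion}\label{s:discussion}

Under \eqref{e:domin} it is desirable for $g_0$ to have heavy tails, but heavier tails make
$L^2(g_0)$ smaller. The first example shows that this conflict disappears.

\medskip\noindent{\sf Example~1} Let $\pi$ be standard normal and let $g_0$ be Cauchy. Then
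$h(z)=z$ is not in $L^2(g_0)$, so the earlier theorem does not cover the mean.
Theorem~\ref{t:cases}(c) covers it, and also covers $e^{z^2/2}/(1+z^2)$, which has no moment of
order above one under $\pi$. Suppose that $\bar g_{n+1}=(1-s_n)\bar g_n+s_ng^*_{n+1}$, where
$\bar g_1$ and the $g^*_n$ are arbitrary fitted mixtures of normals. We can enforce
\eqref{e:adapt} by choosing $s_n\in(0,1]$ so that
$s_n\sup_z|g^*_{n+1}-\bar g_n|/g_0\le\rho(n)$. The means and variances of the components then
need not be confined to a compact set.

\medskip
The second example has unbounded weights and shows that both terms in \eqref{e:power} are needed.

\medskip\noindent{\sf Example~2} Let $\pi(z)=e^{-z}$ and $g_0(z)=ke^{-kz}$ on $(0,\infty)$, with
$k>1$, and let $a_n=O(n^{-r})$ with $0<r<1$. For $H(z)=e^{sz}$ with $0\le s<1$, the strong law is
guaranteed exactly when
\[
s(2-r)+(k-1)(1-r)<2 .
\]
For instance, when $r=1/2$ all bounded functions are estimated consistently if $k<5$, and this
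can fail if $k\ge5$. Now let $H(z)=\max\{1,e^z/(1+z)^2\}$. The second term in \eqref{e:power} is
integrable if $(k-1)(1-r)<r$, but the first never is, so the guarantee is lost for every $k>1$
and every $r<1$. When $r=1$ the strong law holds for every $k$ and every integrable function.

\medskip
The necessity of the test refers to the class of all samplers satisfying \eqref{e:proposal} and
\eqref{e:adapt}. The sampler in Theorem~\ref{t:test}(b) is designed to fail, and a particular
fitting method may well be consistent when $\pi(\Phi)=\infty$. A proof of this would have to use
more about the method than its speed, as Theorem~\ref{t:cases}(c) does.

\section{Conclusion}

For an independent sampler with a defensive component, one integral decides whether adaptation
at a given rate is always safe for a given class of functions. Nothing is lost relative to the
non-adaptive chain if the weight is bounded or if the proposal changes at rate $1/n$. In every
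other case some integrable functions are lost, and \eqref{e:Phi} measures the loss exactly.

\section*{Appendix: Proofs}

We first reduce to a deterministic bound on $a_n$. Suppose that $a_n=O(\rho(n))$ almost surely
and fix $A\ge1$. At the first $n$ with $a_n>A\rho(n)$, discard $q_{n+1}$ and continue for ever
with $q_n$, using fresh random numbers. The result is a sampler, and it agrees with the original
one on an event whose probability tends to one as $A\to\infty$. Except in the proof of
Theorem~\ref{t:test}(b), we may therefore assume that $a_n\le A\rho(n)$ for all $n$.

The iterates never leave $\calZ_+$, and all functions and kernels are restricted to this set. Let
\[
u_n=q_n/\pi,\qquad v_n=\min\{1,q_n/(g_0W)\},\qquad U_n=\max\{1,u_n(Z_n)\}.
\]
Then $\pi(u_n)\le1$, and step $n$ uses the $\pi$-reversible kernel
\begin{equation}\label{e:kernel}
T_n(z,dz')=\min\{u_n(z),u_n(z')\}\,\pi(dz')+(1-\nu_n(z))\,\delta_z(dz').
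\end{equation}
The first term corresponds to an acceptance and $\nu_n(z)$ is its total mass. We write $I$ for
the identity kernel. The constants $C<\infty$, $c>0$ and $\theta<1$ may change from line to line.
They do not depend on time indices, on $z$, on the history, or on the truncation level $M$ used
below.

Three lemmas are needed for Theorem~\ref{t:relative}, and two more for Theorem~\ref{t:test}.

\begin{lemma}\label{l:basic}
Let $\kappa=\omega\,\pi(1/W)$.\\
(a) $\omega/W\le v_n\le\min(1,u_n)\le v_n/\omega$ and $\kappa v_n\le\nu_n\le u_n$.\\
(b) $\min\{u_n(Z_n),u_n(z)\}\le U_nv_n(z)/\omega$.\\
(c) Let $0\le i\le k$ and $\eta=kA\rho(n)/\omega$. Then $|v_{n+i}-v_n|\le iA\rho(n)/W$, the
ratios $u_{n+i}/u_n$ and $v_{n+i}/v_n$ lie between $(1+\eta)^{-1}$ and $1+\eta$, and
$|T_{n+i}-T_n|\le\eta(T_n+I)$ as kernels.\\
(d) If $|h|\le1$ then $|T_n^kh-\pi(h)|\le2e^{-\kappa\omega k/W}+2\pi(e^{-\kappa\omega k/W})$.
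\end{lemma}

\begin{proof}
(a) Where $\pi\ge g_0$ we have $v_n=\min(1,u_n)\ge\omega/W$. Elsewhere $W=1$ and
$\omega\le v_n\le\min(1,u_n)$. The bounds on $\nu_n$ follow by integrating
$v_n(z)v_n(z')\le\min\{u_n(z),u_n(z')\}\le u_n(z)$. Part~(b) follows from (a) and
$\min(x,y)\le\max(1,x)\min(1,y)$.

(c) By \eqref{e:proposal} and \eqref{e:adapt},
$|q_{n+i}-q_n|\le iA\rho(n)g_0\le\eta\min(q_n,q_{n+i})$. This gives the statements about $u$ and
$v$. The first term of \eqref{e:kernel} therefore changes by at most $\eta$ times itself, and
$|\nu_{n+i}-\nu_n|\le\eta$.

(d) We use the common draws coupling; see \cite{roberts11} and \cite{deligiannidis24}. Start two
chains with kernel $T_n$ at $z$ and $z'$, where $u_n(z)\le u_n(z')$, and give them the same
proposals and uniform variables. Until the first chain accepts, the second stays in
$\{u_n\ge u_n(z)\}$, because the first would accept any proposal with a smaller value of $u_n$.
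When the first accepts, so does the second. Hence, for any pair of points,
$|T_n^kh(z)-T_n^kh(z')|\le2(1-\nu_n(z))^k+2(1-\nu_n(z'))^k$. Integrate over $\pi(dz')$ and use
(a).
\end{proof}

\begin{lemma}\label{l:jump}
Let $\pi_D$ be the restriction of $\pi$ to a set $D$. For $i=1,\dots,k$, let
$Q_i(z,\cdot)=J_i(z,\cdot)+d_i(z)\delta_z$, where $0\le J_i(z,\cdot)\le\Lambda(z)\pi_D$,
$0\le d_i\le r_i$ and $\pi_DQ_i\le r_i\pi_D$ for constants $r_i>0$. Then for $f\ge0$,
\[
Q_1\cdots Q_kf(z)\le r_1\cdots r_k\Bigl\{f(z)+\Lambda(z)\,\pi(f)\sum_{i=1}^kr_i^{-1}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Expanding according to the first factor $J_i$ gives
$Q_1\cdots Q_kf=d_1\cdots d_kf+\sum_id_1\cdots d_{i-1}J_iQ_{i+1}\cdots Q_kf$, and
$J_iQ_{i+1}\cdots Q_kf\le\Lambda\,r_{i+1}\cdots r_k\,\pi(f)$.
\end{proof}

Let $\sigma_n$ be the largest $s\le n$ such that $U_s\le4$ or $s=1$.

\begin{lemma}\label{l:drift}
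(a) For $1\le s\le n$,
\[
E[U_n\ind\{\sigma_n=s\}\mid\F_s]\le C\theta^{n-s}\,U_s\ind\{\sigma_s=s\}.
\]
(b) $E[U_n\mid\F_1]\le C(1+\theta^nU_1)$.\\
If $\pi\le Kg_0$, the constants depend only on $K,\omega,A$ and $\rho$.
\end{lemma}

\begin{proof}
Choose $K_0\ge1$ with $\pi(W>K_0)\le1/4$, taking $K_0=K$ if $\pi\le Kg_0$, and put
$c_0=\omega/(8K_0)$. Fix $k$ with $2(1+2k)(1-c_0)^{k-1}\le1/2$, and then $n_0$ with
$kA\rho(n_0)/\omega\le c_0/2$.

Let $s\ge n_0$ and condition on $\F_s$. Put $\eta=c_0/2$, $D=\{u_s>2\}$ and
\[
Q(z,dz')=\{(1+\eta)T_s+\eta I\}(z,dz')\,\ind_D(z').
\]
By Markov's inequality $\pi(D)\le1/2$. For $z\in D$ it follows that
\[
T_s(z,D^c)=\pi(u_s\ind_{D^c})\ge\frac{\omega}{K_0}\,\pi(D^c\cap\{W\le K_0\})\ge2c_0,
\]
and so $Q(z,D)\le(1+\eta)(1-2c_0)+\eta\le1-c_0$. By reversibility, $\pi_DQ\le(1-c_0)\pi_D$. Thus
Lemma~\ref{l:jump} applies to $Q$ with $r_i=1-c_0$ and $\Lambda=2u_s$.

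By Lemma~\ref{l:basic}(c), $T_{s+i}\le(1+\eta)T_s+\eta I$ for $0\le i\le k$, whatever happens
after time $s$. Also, $U_{s+i}>4$ implies that $Z_{s+i}\in D$ and $U_{s+i}\le2u_s(Z_{s+i})$.
Conditioning backwards one step at a time, and using $\pi(u_s)\le1$, we obtain
\begin{equation}\label{e:block}
E[U_{s+k}\ind\{U_{s+1},\dots,U_{s+k}>4\}\mid\F_s]\le2Q^ku_s(Z_s)
\le2(1+2k)(1-c_0)^{k-1}U_s\le\tfrac12U_s .
\end{equation}
For every $n$, \eqref{e:kernel} gives $T_nu_n\le2u_n$, so that
$E[U_{n+1}\mid\F_n]\le\{1+2(1+A/\omega)\}U_n$. To obtain (a), cover the steps from $s$ to $n$ by
blocks to which \eqref{e:block} applies, and use this last bound for the remaining steps, of
which there are at most $n_0+k$. Summing (a) over $s$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:relative}]
We may assume that $\pi(h)=0$. Write $E_1$ for expectation given $\F_1$, and let
$\Gamma_s=|h(Z_s)|+U_s\pi(|h|)$. With $\epsilon=\omega/K$ we have $u_s\ge\epsilon$ and
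$\nu_s\ge\epsilon$, so by \eqref{e:kernel}
\[
E_1|h(Z_{s+1})|\le(1-\epsilon)E_1|h(Z_s)|+\pi(|h|)\,E_1U_s .
\]
We may take $\theta>1-\epsilon$ in Lemma~\ref{l:drift}(b), and it follows that
\begin{equation}\label{e:Gamma}
E_1\Gamma_s\le C\{\pi(|h|)+\theta^s\Gamma_1\}.
\end{equation}
As in \cite{nott05} and \cite{giordani08}, we split off a multiple of the target and set
$R_s(z,\cdot)=T_s(z,\cdot)-\epsilon\pi$. Then $T_s^kh=R_s^kh$, and
\[
(T_{s+1}^k-T_s^k)h=\sum_{i=0}^{k-1}R_{s+1}^i(T_{s+1}-T_s)R_s^{k-1-i}h .
\]
Lemma~\ref{l:jump}, with $D=\calZ_+$ and $\Lambda=(1+A/\omega)u_{s+1}$, applies to $R_s$ and
$R_{s+1}$ with $r_i=1-\epsilon$, and to $T_s+I$ with $r_i=2$. Together with
Lemma~\ref{l:basic}(c) it gives
\begin{equation}\label{e:perturb}
|(T_{s+1}^k-T_s^k)h(Z_{s+1})|\le C\rho(s)\,k^2(1-\epsilon)^k\,\Gamma_{s+1}.
\end{equation}
With $\Lambda=u_1$ it also gives $|T_1^{n-1}h(Z_1)|\le C\theta^n\Gamma_1$. Since
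$E_1T_s^{k+1}h(Z_s)=E_1T_s^kh(Z_{s+1})$, we have the telescoping sum
\[
E_1h(Z_n)=T_1^{n-1}h(Z_1)+\sum_{s=1}^{n-1}E_1(T_{s+1}^{n-s-1}-T_s^{n-s-1})h(Z_{s+1}).
\]
For $k=n-s-1$ we have $\rho(s)\le(n/s)\rho(n)\le(k+2)\rho(n)$. Inserting \eqref{e:perturb} and
\eqref{e:Gamma} now proves \eqref{e:relative}. Under the additional assumption on $Z_1$,
$E\Gamma_1\le(1+2K)\pi(|h|)$. As $\theta^n\le C/n\le C\rho(n)$, we obtain \eqref{e:ratio} by
applying \eqref{e:relative} to indicator functions.
\end{proof}

For Theorem~\ref{t:test}(a) we assume that $\pi(\Phi)<\infty$. By conditioning on the
$\F_1$-measurable event $\{U_1\le A\}$, whose probability tends to one with $A$, we may also
assume that $U_1\le A$. We group the iterates into accepted values and their holding times, as
\cite{deligiannidis18} do for a fixed proposal. Let $L_n=0$ if step $n$ is a rejection.
Otherwise let $L_n$ be the smallest $\ell\ge1$ such that step $n+\ell$ is an acceptance, so that
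the accepted value occupies the iterates $Z_{n+1},\dots,Z_{n+L_n}$. All holding times are finite
almost surely, by Lemma~\ref{l:basic}(a). Fix $M\ge1$ and define
\begin{gather*}
B=\{N>M\},\qquad \xi_n=\ind_B(Z_{n+1})\min\{n,H(Z_{n+1})L_n\},\qquad
\hat\xi_n=E[\xi_n\mid\F_n],\\
\gamma_n=\pi\biggl(\min\Bigl\{v_n,\frac{H^2}{n^2v_n}\Bigr\}
+\sqrt{\frac{\rho(n)}W}\,\min\Bigl\{1,\frac{N^2}{n^2}\Bigr\}\biggr).
\end{gather*}

\begin{lemma}\label{l:runs}
(a) $\hat\xi_n\le CU_n\pi(\Phi\ind_B)$ and $E[\xi_n^2\mid\F_n]\le Cn^2U_n\gamma_n$.\\
(b) $\sum_n\gamma_n\le C\pi(\Phi)$ along every history.\\
(c) $\sum_nn^{-2}E[(1+n-\sigma_n)^2\xi_n^2]<\infty$.
\end{lemma}

\begin{proof}
(a) Suppose that $z$ is accepted at step $n$, and evaluate all functions at $z$. By
Lemma~\ref{l:basic}(a) and (c), the probability given $\F_{n+1}$ that the next $\ell$ steps are
rejections is at most $e^{-\kappa V}$, where
\[
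V=\sum_{i=1}^{\ell}\max\{\omega/W,\ v_n-iA\rho(n)/W\}.
\]
The summands are at least $v_n/2$ for $i\le m=v_nW/(2A\rho(n))$. If $\ell\le m$ then
$V\ge\ell v_n/2$. If $\ell>m$ then $V\ge(m-1)v_n/2$ and $V\ge\ell\omega/W$, and averaging these
bounds gives
\[
V\ge\frac{v_n^2W}{8A\rho(n)}+\frac{\ell\omega}{2W}-\frac14 .
\]
Since $xe^{-bx^2}\le b^{-1/2}$ for $b>0$, in both cases
\begin{equation}\label{e:survive}
v_ne^{-\kappa V}\le C\bigl\{v_ne^{-c\ell v_n}+\sqrt{\rho(n)/W}\,e^{-c\ell/W}\bigr\}.
\end{equation}
For $x\ge0$ take $\ell=\lfloor x/H\rfloor$, and integrate over the accepted value using
Lemma~\ref{l:basic}(b). Because $v_n\le1$ and $W\ge1$, rounding affects only the constant, and
\[
\Pr(\xi_n>x\mid\F_n)\le CU_n\,
\pi\Bigl(\ind_B\bigl\{v_ne^{-cxv_n/H}+\sqrt{\rho(n)/W}\,e^{-cx/N}\bigr\}\Bigr).
\]
Integrating against $px^{p-1}dx$ over $[0,n]$ gives, for $p=1,2$,
\[
E[\xi_n^p\mid\F_n]\le CU_n\,
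\pi\Bigl(\ind_B\bigl\{v_n\min(n,H/v_n)^p+\sqrt{\rho(n)/W}\,\min(n,N)^p\bigr\}\Bigr).
\]
For $p=2$ this is the second assertion. For $p=1$ we use
$\sqrt{\rho(n)}\min(n,N)\le N\sqrt{\rho(N)}$, which bounds the expression in braces by
$H+H\sqrt{W\rho(N)}\le\Phi$.

(b) We bound the sum of the integrands at a fixed $z$. Put $\Delta=N\rho(N)\ge1$. Since
$\rho(n)\le\Delta/n$ for $n\le N$ and $\rho(n)\le\rho(N)$ for $n>N$, the second terms sum to at
most $4N\sqrt{\rho(N)/W}=4H\sqrt{W\rho(N)}$. The first terms sum to $H\Sigma$, where
\[
\Sigma=\sum_{n\ge1}\frac{\phi(x_n)}n,\qquad\phi(x)=\min(x,1/x),\qquad x_n=\frac{nv_n}H .
\]
As $\omega n/N\le x_n\le n/H$, the terms with $n\le H$ contribute at most $1$ and those with
$n>N$ at most $2/\omega$. The others contribute at most $1+\log W$, so
$\Sigma\le C+\log W$.

It remains to show that $\Sigma\le C+\log\Delta$. Let $y_n=n(v_n+4A\Delta/W)/H$. For $n\le N$ we
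have $|v_{n+1}-v_n|\le A\Delta/(nW)$, and hence
\[
y_{n+1}\ge\Bigl(1+\frac1n\Bigr)\Bigl(1-\frac1{4n}\Bigr)y_n\ge\Bigl(1+\frac1{2n}\Bigr)y_n .
\]
It follows that
\[
\frac{y_{n+1}}{1+y_{n+1}}-\frac{y_n}{1+y_n}\ge\frac{y_n}{3n(1+y_n)^2}\ge\frac{\phi(y_n)}{12n},
\]
so that $\sum_{n\le N}\phi(y_n)/n\le12$. The function $\phi$ is 1-Lipschitz with values in
$[0,1]$, and $y_n-x_n=4A\Delta n/N$. Therefore
\[
\sum_{n\le N}\frac{\phi(x_n)}n\le12+\sum_{n\le N}\min\Bigl(\frac1n,\frac{4A\Delta}N\Bigr)
\le14+\log(4A\Delta).
\]

(c) By Lemma~\ref{l:basic}(c), $\gamma_{s+k}\le C(1+k)\gamma_s$, and $\gamma_s$ is
$\F_s$-measurable. By (a) and Lemma~\ref{l:drift}(a), the sum in (c) is thus at most
\[
C\sum_{s\ge1}\sum_{k\ge0}(1+k)^3E[\gamma_sU_{s+k}\ind\{\sigma_{s+k}=s\}]
\le C\sum_{s\ge1}E\gamma_s\sum_{k\ge0}(1+k)^3\theta^k ,
\]
which is finite by (b).
\end{proof}

\begin{lemma}\label{l:tail}
Almost surely, $\limsup_t\,t^{-1}\sum_{j\le t}(H\ind_B)(Z_j)\le C\pi(\Phi\ind_B)$.
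\end{lemma}

\begin{proof}
We use second moments along a subsequence and then monotonicity, as in \cite{etemadi81}.

For $m<n$, let $\xi_m'$ be $\xi_m$ with $L_m$ replaced by $\min(L_m,n-m)$. Then
$\xi_m'\le\xi_m$, and $\xi'_m$ is $\F_n$-measurable. If $\xi_n>0$ then step $n$ is an acceptance,
so $\xi_m'=\xi_m$. Hence
\[
E[(\xi_m-\hat\xi_m)(\xi_n-\hat\xi_n)]=E[(\xi_m-\xi_m')(\xi_n-\hat\xi_n)]
=-E[(\xi_m-\xi_m')\hat\xi_n]\le0,
\]
and so
\begin{equation}\label{e:var1}
E\Bigl(\sum_{n\le t}(\xi_n-\hat\xi_n)\Bigr)^2\le\sum_{n\le t}E\xi_n^2 .
\end{equation}
Next, for fixed $t$, write $\sum_{n\le t}\hat\xi_n=\sum_{s\le t}X_s$ with
$X_s=\sum_{n=s}^t\hat\xi_n\ind\{\sigma_n=s\}$. By Lemmas~\ref{l:runs}(a) and \ref{l:drift}(a),
$E[X_s\mid\F_s]\le C\pi(\Phi\ind_B)$. The variables $Y_s=X_s-E[X_s\mid\F_s]$ are orthogonal,
because $Y_s$ vanishes unless $\sigma_s=s$, and $Y_m\ind\{\sigma_s=s\}$ is $\F_s$-measurable for
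$m<s$. By the Cauchy-Schwarz and Jensen inequalities,
\begin{equation}\label{e:var2}
E\Bigl(\sum_{s\le t}Y_s\Bigr)^2\le\sum_{s\le t}EX_s^2
\le2\sum_{n\le t}E[(1+n-\sigma_n)^2\xi_n^2].
\end{equation}
After division by $t^2$, the right sides of \eqref{e:var1} and \eqref{e:var2} are summable over
$t=1,2,4,\dots$, by Lemma~\ref{l:runs}(c). Both centered sums are therefore almost surely $o(t)$
along these $t$. Since $\xi_n\ge0$, it follows that
$\limsup_tt^{-1}\sum_{n\le t}\xi_n\le C\pi(\Phi\ind_B)$ along all integers.

Lemma~\ref{l:runs}(c) also shows that $\xi_n/n\to0$ almost surely, so the truncation at $n$
affects only finitely many $\xi_n$. Every iterate after the first acceptance belongs to exactly
one holding time. Hence $\sum_{j\le t}(H\ind_B)(Z_j)$ exceeds $\sum_{n\le t}\xi_n$ by at most a
finite random amount that does not depend on $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:test}(a)]
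First let $|h|\le1$ and fix $k$. Following \cite{roberts07}, we compare with the chain whose
kernel is frozen at time $n$. By Lemma~\ref{l:basic}(c),
\[
\bigl|E[h(Z_{n+k})\mid\F_n]-T_n^kh(Z_n)\bigr|
=\Bigl|\sum_{i=0}^{k-1}E[(T_{n+i}-T_n)T_n^{k-1-i}h(Z_{n+i})\mid\F_n]\Bigr|\le Ck^2\rho(n).
\]
Along each residue class of $n$ modulo $k$, the variables $h(Z_{n+k})-E[h(Z_{n+k})\mid\F_n]$ are
bounded martingale differences, so their averages tend to zero almost surely. Since
$\ind\{W>M\}\le H\ind_B$, Lemmas~\ref{l:basic}(d) and \ref{l:tail} give
\[
\limsup_n\Bigl|\frac1n\sum_{j\le n}h(Z_j)-\pi(h)\Bigr|
\le2e^{-\kappa\omega k/M}+C\pi(\Phi\ind_B)+2\pi(e^{-\kappa\omega k/W}).
\]
Letting $k\to\infty$ and then $M\to\infty$ through the integers proves \eqref{e:slln} for bounded
$h$. If $|h|\le H$ then $h\ind_{B^c}$ is bounded by $M$. By Lemma~\ref{l:tail}, the remainder
$h\ind_B$ contributes at most $C\pi(\Phi\ind_B)$ to the limiting error, and this tends to zero as
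$M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:test}(b)]
We use L\'evy's form of the Borel-Cantelli lemma \citep[Chapter~2]{hall80}: if $(\mathcal G_j)$
is a filtration and $E_j\in\mathcal G_{j+1}$, then almost surely infinitely many $E_j$ occur if
and only if $\sum_j\Pr(E_j\mid\mathcal G_j)=\infty$.

\emph{Step 1. The sets on which the proposal is changed.} For $j\ge0$ let $t_j=5^j$,
$\rho_j=\rho(t_j)$ and
\[
S_j=\{z\in\calZ_+:\ 4H\le t_j\le N\le5t_j^2\rho_j\},\qquad
f_j=\bigl(N/t_j+\sqrt{\rho_jW}\bigr)\ind_{S_j}.
\]
On $S_j$ we have $W\ge4$, so $g_0=\pi/W$, and
\begin{equation}\label{e:fj}
f_j/W=H/t_j+\sqrt{\rho_j/W}\le1,\qquad f_j\le8t_j\rho_j .
\end{equation}
We claim that
\begin{equation}\label{e:diverge}
\sum_jt_j\,\pi(f_j/W)=\infty .
\end{equation}
A point belongs to $S_j$ whenever $\max\{4H,\sqrt{N/\rho(N)}\}\le t_j\le N$. There are at least
$\log_5\min\{W/4,\sqrt{N\rho(N)}\}-1$ such $j$, and $t_jf_j/W\ge H$ for each of them. If
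$W\ge20$, the point also belongs to $S_j$ for the $j$ with $t_j\le N<5t_j$, and for this $j$ we
have $t_jf_j/W\ge H\sqrt{W\rho(N)}/5$. If $W<20$ then $\Phi\le CH$. Thus
$\Phi\le C(H+\sum_jt_jf_j/W)$ everywhere, and \eqref{e:diverge} follows from
$\pi(H)<\infty=\pi(\Phi)$.

\emph{Step 2. The sampler.} Let $\lambda=(1-\omega)\min(1/4,\varepsilon/80)$. Let $\tau_j$ be the
first $n\ge2t_j$ with $Z_n\in S_j$, or $3t_j$ if that is smaller. For $t_j\le n\le t_{j+1}$ put
\[
b_n=\lambda\Bigl[f_j-8\rho_j\bigl\{(2t_j-n)_++(n-\tau_j)_+\bigr\}\Bigr]_+,\qquad
q_n=g_0\Bigl(1+b_n-\int b_ng_0\,d\mu\Bigr),
\]
with $b_n=0$ outside $\calZ_+$. Thus the proposal is raised on $S_j$, held until the sampler
arrives or time $3t_j$ is reached, and then lowered. By \eqref{e:fj}, $b_n=0$ for $n=t_j$ and for
$4t_j\le n\le t_{j+1}$, so the definitions agree at the endpoints. The value of $(n-\tau_j)_+$ is
determined by $Z_1,\dots,Z_{n-1}$. Since $\int b_ng_0\,d\mu\le\lambda\pi(f_j/W)\le1-\omega$,
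$q_n$ is a density of the form \eqref{e:proposal}. For $t_j\le n<t_{j+1}$,
\[
|q_{n+1}-q_n|\le16\lambda\rho_jg_0\le80\lambda\rho(n)g_0,
\]
so \eqref{e:adapt} holds with $a_n=\varepsilon\rho(n)$. On $S_j$ we have
$b_n/W\le u_n\le(1+b_n)/W\le1/2$.

Choose $M\ge1$ so that $h=H\ind\{N>M\}$ has $\pi(h)<1/10$. It suffices to show that almost surely
\begin{equation}\label{e:goal}
\sum_{n\le5t_j}h(Z_n)\ge t_j/2\quad\text{for infinitely many }j .
\end{equation}
Let $\Omega_0$ be the event that, for all large $j$, $W(Z_n)\le M$ for at least half of the $n$
in $[2t_j,3t_j)$. Outside $\Omega_0$, \eqref{e:goal} holds because $h\ge\ind\{W>M\}$.

\emph{Step 3. Arrivals.} Let $E_j=\{Z_{\tau_j}\in S_j\}$. For $2t_j\le n<3t_j$, let
$G_n=\{\tau_j>n,\ Z_{n+1}\in S_j\}\subset E_j$. If $\tau_j>n$ and $W(Z_n)\le M$, then
$b_n=\lambda f_j$ and $u_n(Z_n)\ge\omega/M$, so by \eqref{e:kernel} and \eqref{e:fj}
\[
\Pr(G_n\mid\F_n)\ge\pi\bigl(\min\{\omega/M,\lambda f_j/W\}\bigr)
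\ge\frac{\omega\lambda}M\,\pi(f_j/W).
\]
Suppose that $\Omega_0$ occurs and only finitely many $E_j$ do. Then $\tau_j=3t_j$ for all large
$j$, so $\sum_n\Pr(G_n\mid\F_n)=\infty$ by \eqref{e:diverge}, although only finitely many $G_n$
occur. By L\'evy's lemma this has probability zero. Hence, almost surely on $\Omega_0$,
infinitely many $E_j$ occur.

\emph{Step 4. Long runs.} On $E_j$, evaluate all functions at $Z_{\tau_j}$ and let
$\ell=\lfloor t_j/H\rfloor\le W$. Let $E_j'$ be the event that $E_j$ occurs and steps
$\tau_j,\dots,\tau_j+\ell-1$ are rejections. The proposals at these steps are known at time
$\tau_j$, and
\[
\sum_{i=0}^{\ell-1}u_{\tau_j+i}
\le\frac\ell W+\frac{\lambda\ell H}{t_j}
+\frac\lambda W\sum_{i\ge0}\bigl(\sqrt{\rho_jW}-8\rho_ji\bigr)_+
\le1+\lambda+\lambda\Bigl(\sqrt{\frac{\rho_j}W}+\frac1{16}\Bigr)\le2 .
\]
Since $\nu_n\le u_n\le1/2$ on $S_j$ and $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain
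$\Pr(E_j'\mid\F_{\tau_j})\ge e^{-4}\ind_{E_j}$. Also
$E_j'\in\F_{4t_j}\subset\F_{\tau_{j+1}}$. By L\'evy's lemma, infinitely many $E_j'$ occur almost
surely on $\Omega_0$. On $E_j'$ the sampler spends at least $\ell+1\ge t_j/H$ iterations before
time $5t_j$ at a point where $N\ge t_j$. If $t_j>M$, these iterations contribute at least $t_j$
to the sum in \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cases}]
(a) If $W$ is essentially bounded or $t\rho(t)$ is bounded, then $\Phi\le CH$ almost everywhere
and Theorem~\ref{t:test}(a) applies. Otherwise $\log(W\rho(W))$ is essentially unbounded, so
there is an integrable $H\ge1$ with $\pi(H\log(W\rho(W)))=\infty$. Since
$\min(W,N\rho(N))\ge W\rho(W)$, Theorem~\ref{t:test}(b) applies.

(b) If $e_n\in[0,1]$, $e_1=1$ and $e_n\to0$, then $\rho(t)=\sup_ne_n\min(1,n/t)$ is a rate with
$\rho(n)\ge e_n$. Given integers $n_1<n_2<\cdots$, apply this with $e_n=1$ for $n<n_1$ and
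$e_n=1/i$ for $n_i\le n<n_{i+1}$.

If $a_n\to0$ almost surely, choose the $n_i$ so that $\Pr(\sup_{n\ge n_i}a_n>1/i)\le2^{-i}$. By
the Borel-Cantelli lemma, $a_n=O(\rho(n))$ almost surely. Sufficiency follows because
$\Phi\le4H\sqrt W$ for every rate. If $\pi(H\sqrt W)=\infty$, choose the $n_i$ instead so that
$\pi(H\sqrt W\ind\{N\le n_i\})\ge i$. Then $\pi(\Phi)\ge\sqrt i$ for all $i$, and
Theorem~\ref{t:test}(b) applies.

(c) As in (b), $a_n=O(\rho(n))$ for some rate, so the case $\pi\le Kg_0$ follows from (a).
Suppose that $\bar g_n\le Kg_0$, a bound that is preserved by the stopping argument. Then
$\omega/W\le v_n\le K/W$. In the proof of Lemma~\ref{l:runs} we now have
$V\ge\ell\omega v_n/K$, so the square root terms can be deleted from \eqref{e:survive} and from
$\gamma_n$. Moreover $\omega n/N\le x_n\le Kn/N$, so $\Sigma\le K+2/\omega$.
Lemmas~\ref{l:runs} and \ref{l:tail}, and the proof of Theorem~\ref{t:test}(a), therefore hold
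with $H$ in place of $\Phi$.
\end{proof}

\end{document}
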